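# The Price of Fairness of a Given Seat Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Seat Arrangement, $n$ agents are placed on the vertices of a seat graph, and each agent sums its preferences for its neighbors. Bodlaender et al. showed that, under binary preferences, the price of fairness is at most the average degree $d$ of the graph, and they built graphs on which this bound is nearly attained. We ask what the price is when the graph is given and only the binary preferences are chosen adversarially. Fix $\varepsilon>0$. We show that the price is $\Theta(d)$ on every graph with minimum degree $\delta\ge2$ and $d\le n^{1-1/\delta-\varepsilon}$. The exponent $1-1/\delta$ is optimal for each fixed $\delta$, and a graph with $\delta=1$ can have price $O(\log^2 n)$ even when $d$ is polynomial in $n$. Every regular graph with $1\le d\le(1-\varepsilon)n$ has price $\Omega(d\log(n/d)/\log n)$, and an explicit family attains this bound. Under symmetric binary preferences, the price is $\Theta(d)$ on every regular graph with $1\le d\le n^{1-\varepsilon}$. We also close the factor-two gap in the known worst-case bounds for symmetric binary preferences.

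## 1 Introduction

Suppose that $n$ agents are to be seated on the $n$ vertices of a graph $G$, and that each agent counts the friends who sit next to it. This is the binary case of the Seat Arrangement model of Bodlaender, Hanaka, Jaffke, Ono, Otachi, and van der Zanden [10]. A planner may maximize the sum of the utilities, or may first maximize the least utility. The *price of fairness* is the factor by which the second policy reduces the sum.

Bodlaender et al. proved that this factor is at most the average degree $d$ of $G$. They also gave instances with price at least $d-1/4$, and symmetric instances with price at least $d/2+1/12$. In these instances the seat graph is designed together with the preferences: it is one large clique next to many very small components.

In applications, the room is usually fixed before the guests are known. It is therefore natural to regard the price as a parameter of the graph. Let $\mathsf{PoF}(G)$ be the largest price of fairness over all binary preferences on $G$. The average degree does not determine this parameter, since complete graphs and graphs with an isolated vertex have $\mathsf{PoF}(G)=1$. We study the following question:

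*Can a well-designed seat graph keep fairness cheap for all preferences, or is a price of order $d$ unavoidable?*

### 1.1 Our contribution

Let $\delta$ and $\Delta$ be the minimum and the maximum degree of $G$, and put $\lambda=\ln n/\ln(n/d)$.

We first show that design does not help over a wide range of parameters. If $\delta\ge2$ and $d\le n^{1-1/\delta-\varepsilon}$, then $\mathsf{PoF}(G)=\Theta(d)$, whatever the structure of $G$. This covers all graphs with $\delta\ge 2$ and $d\le n^{1/2-\varepsilon}$. For regular graphs of degree up to $(1-\varepsilon)n$, we prove the bound $\Omega(d/\lambda)$. Table 1 lists our lower bounds.

**Table 1.** Bounds for every seat graph without isolated vertices that satisfies the stated condition. The constants may depend on $\varepsilon$.

| Seat graph | Preferences | Price | Reference |
|---|---|---|---|
| $\delta\ge2$, $d\le n^{1-1/\delta-\varepsilon}$ | binary | $\Theta(d)$ | Corollary 1 |
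| $\delta\ge4\ln n$, $d\le n/128$ | binary | $\Omega(d/\lambda)$ | Corollary 1 |
| regular, $d\le(1-\varepsilon)n$ | binary | $\Omega(d/\lambda)$ | Theorem 2 |
| $d\le n^{1-\varepsilon}$, and regular or $\delta\ge C_\varepsilon\ln(2\Delta)$ | symmetric binary | $\Theta(d)$ | Theorem 3 |

Next, we show that the threshold $n^{1-1/\delta}$ is correct up to polylogarithmic factors. For each fixed $\delta\ge1$, there are graphs above the threshold whose price is
$$O\big(\min\{n^{1-1/\delta}\ln^2n,\ n/d\}\big)$$
(Theorem 4). One consequence is that adding a single edge to a seat graph can raise its price from $O(\ln^2n)$ to $n^{1/2-o(1)}$.

The factor $\lambda$ is also necessary. We give explicit regular graphs with price $\Theta(d/\lambda)$ (Theorem 5). They include graphs with $d\approx n/2$ and price $\Theta(n/\ln n)$.

Finally, when the graph may be chosen too, we show that symmetric binary instances approach the upper bound $d$ arbitrarily closely (Proposition 4). This closes both gaps left in [10].

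### 1.2 Related work

The price of fairness was introduced by Bertsimas, Farias, and Trichakis [9] and by Caragiannis et al. [11]. Later work on Seat Arrangement has concentrated on computational complexity and on the existence of stable arrangements [6, 8, 12, 14, 16]. To our knowledge, the bounds of [10] have not been improved, and the price of a prescribed seat graph has not been studied.

Our lower bounds repeatedly impose a constraint that eliminates most of the remaining arrangements. The potential argument is the one behind the halving algorithm in learning theory [15].

The proof of Theorem 4 draws on universal graphs. The product construction goes back to Alon and Capalbo [3]. Alon et al. [4] applied it to graphs of bounded density, by splitting them into unicyclic graphs, deleting separators, and giving each part its own coordinate. Hierarchies of high-degree vertices appear in the work of Chung and Graham [13] and of Allen, Böttcher, and Liebenau [1]. Spanning universality for bounded density is the subject of the recent preprint [17]. We claim no novelty for universality itself. We need an embedding that also sends a prescribed set of agents into a small fixed set of seats, and we prove that statement in full.

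The linear-algebra step in Theorem 5 is the minrank bound for acyclic induced subgraphs, known from index coding [7].

## 2 Preliminaries

The seat graph $G$ is simple and has $n$ vertices, $m$ edges, and average degree $d=2m/n$. We also call its vertices *seats*.

### 2.1 Models

Binary preferences on a set $\mathbf P$ of $n$ agents are described by a loopless digraph. An arc $(x,y)$ means that $y$ is a *friend* of $x$. For symmetric preferences we use an undirected graph, in which each edge stands for two arcs.

**Definition 1 (Arrangement and welfare).** An *arrangement* is a bijection $\pi:\mathbf P\to V(G)$. It *realizes* a pair or an arc if it puts the two agents on adjacent seats. The *utility* of an agent is the number of realized arcs leaving it. The *social welfare* is the total number of realized arcs.

**Definition 2 (Price of fairness [10]).** The *maximin value* $\tau$ is the largest least utility of an arrangement, and an arrangement attaining it is *maximin*. Let $\mathrm{OPT}$ be the maximum social welfare, and let $W$ be the maximum social welfare of a maximin arrangement. The *price* of the instance is $\mathrm{OPT}/W$, where $0/0=1$.

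**Definition 3 (Price of a seat graph).** $\mathsf{PoF}(G)$ is the maximum price over all binary preferences on $G$. The maximum over symmetric binary preferences is denoted by $\mathsf{PoF}_{\rm sym}(G)$.

If $\tau=0$, every arrangement is maximin and the price is 1. Otherwise $1\le\tau\le\delta$, $W\ge\tau n$, and $\mathrm{OPT}\le dn$. Thus, as in [10], every graph without isolated vertices satisfies
$$1\le\mathsf{PoF}_{\rm sym}(G)\le\mathsf{PoF}(G)\le d.$$
A uniformly random arrangement realizes each arc with probability $d/(n-1)$, so
$$\mathrm{OPT}\ge \frac dn\cdot(\text{number of arcs}).\tag{1}$$

### 2.2 Tools

Let $F$ be a set of pairs or arcs, and let $\Pi(F)$ be the set of arrangements that realize all of $F$. Suppose that $\Pi(F)\neq\emptyset$, and fix $\theta\in(0,1)$. For a pair of agents, let $\mu$ be the fraction of $\Pi(F)$ that realizes it. The pair is *impossible* if $\mu=0$, *rare* if $0<\mu\le\theta$, and *frequent* if $\mu>\theta$.

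**Proposition 1.** *Start with $F=\emptyset$ and repeatedly add a pair that is rare for the current $F$. Then $\Pi(F)$ stays nonempty, and at most $n\ln n/\ln(1/\theta)$ pairs are added. At every stage there are at most $m/\theta$ frequent pairs, and each agent lies in at most $\Delta/\theta$ of them.*

*Proof.* After $j$ steps we have $1\le|\Pi(F)|\le\theta^jn!$, which bounds $j$. The values $\mu$ sum to $m$ over all pairs, and to at most $\Delta$ over the pairs containing a given agent. ∎

We also use the following standard results (see [5]).

- **Chernoff bounds.** Let $X$ be a sum of independent variables in $[0,a]$. If $\mu\ge\mathbb EX$, then $\Pr[X\ge2\mu]\le e^{-\mu/(3a)}$. For $0<\eta\le1$, we have $\Pr[|X-\mathbb EX|>\eta\,\mathbb EX]\le2e^{-\eta^2\mathbb EX/(3a)}$.
- **Hoeffding's inequality.** A sum $X$ of $k$ independent variables in $[0,1]$ satisfies $\Pr[X\le\mathbb EX-a]\le e^{-2a^2/k}$ for $a>0$.
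- **Local lemma.** Suppose that each bad event has probability at most $p$ and is mutually independent of all but at most $r-1$ of the others. If $epr\le1$, then with positive probability no bad event occurs.

For every sufficiently large $Q$, there is a 100-regular graph on $Q$ vertices whose nontrivial eigenvalues have absolute value at most 25 [2]. By the expander mixing lemma, any two vertex sets $X,Y$ of this graph with no edge between them satisfy
$$16|X||Y|\le(Q-|X|)(Q-|Y|).\tag{2}$$

## 3 Lower Bounds for a Given Seat Graph

In this section, we construct expensive preferences on a given graph. Some agents get exactly $t$ friends, so an arrangement with least utility $t$ must realize all of their arcs. We choose these arcs so that a constant or nearly constant fraction of all pairs becomes impossible. We then turn impossible pairs into friendships, which only an unfair arrangement can use.

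### 3.1 Binary case

**Proposition 2.** *Let $1\le t\le\delta$ and $1\le b<n$ be integers, let $\theta\in(0,1)$, and put $s=n\ln n/(t\ln(1/\theta))$. Then*
$$\mathsf{PoF}(G)\ge\frac{d}{tn^2}\left(b(n-b-s)-\frac{\min\{m,b\Delta\}}{\theta}\right).$$

*Proof.* Split the agents into a set $B$ of size $b$ and its complement $A$. Start with $F=\emptyset$. As long as there are $x\in A$ with fewer than $t$ outgoing arcs and $y\in B$ such that $\{x,y\}$ is rare, add the arc $(x,y)$ to $F$.

By Proposition 1, the process stops with at most $st$ arcs. Hence the set $A'\subseteq A$ of agents with fewer than $t$ outgoing arcs has size at least $n-b-s$. No pair between $A'$ and $B$ is rare. Let $D$ consist of the arcs $(y,x)$ with $y\in B$ and $x\in A'$ for which $\{x,y\}$ is impossible. Proposition 1 gives
$$|D|\ge b(n-b-s)-\min\{m,b\Delta\}/\theta.$$

Fix $\pi_0\in\Pi(F)$. Since $\delta\ge t$, we can extend $F$ to a digraph $F^+$ that is realized by $\pi_0$ and in which every agent has out-degree exactly $t$. We take $F^+\cup D$ as the preference digraph.

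Under $\pi_0$, every agent has utility at least $t$. Each agent in $A$ has exactly $t$ friends, so the maximin value is $t$. It follows that a maximin arrangement realizes all arcs leaving $A$. It therefore belongs to $\Pi(F)$ and realizes no arc of $D$. Thus $W\le tn$, whereas $\mathrm{OPT}\ge d|D|/n$ by (1). ∎

**Theorem 1.** *Let $1\le t\le\delta$ be an integer and let $0<\beta\le1/4$. If*
$$d\le\frac{\beta^2}{4}\,n^{1-(1+4\beta)/t},$$
*then $\mathsf{PoF}(G)\ge\beta^2d/(2t)$.*

*Proof.* Apply Proposition 2 with $\theta=n^{-(1+4\beta)/t}$ and $b=\lceil\beta n\rceil$. Since $d\ge1$, the hypothesis gives $\beta n\ge4$, so $b\le5\beta n/4$. Also, $s=n/(1+4\beta)\le(1-2\beta)n$. Hence $b(n-b-s)\ge3\beta^2n^2/4$. Finally, $m/\theta=dn/(2\theta)\le\beta^2n^2/8$, and the bound follows. ∎

**Corollary 1.**

1. *Fix $\varepsilon>0$. If $\delta\ge2$ and $d\le n^{1-1/\delta-\varepsilon}$, then $\mathsf{PoF}(G)=\Theta_\varepsilon(d)$.*
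2. *Fix an integer $t\ge2$. If $\delta\ge t$ and $d\le n^{1-1/t}/\ln^3n$, then $\mathsf{PoF}(G)=\Omega_t(d/\ln^2n)$.*
3. *If $\delta\ge4\ln n>0$ and $d\le n/128$, then $\mathsf{PoF}(G)=\Omega(d/\lambda)$.*

*Proof.* Bounded values of $n$ are covered by $\mathsf{PoF}(G)\ge1$, so let $n$ be large.

For the first part, we may assume $\varepsilon<1$. Take $t=\min\{\delta,\lceil2/\varepsilon\rceil\}$ and $\beta=\varepsilon/16$. Then $d\le n^{1-1/t-\varepsilon/2}$ and $4\beta/t\le\varepsilon/4$, so Theorem 1 applies.

For the second part, take $\beta=1/\ln n$. Then $n^{-4\beta/t}\ge e^{-2}$, and Theorem 1 applies again.

For the third part, take $\beta=1/4$ and $t=\lceil2\ln n/\ln(n/(64d))\rceil$. This value is at most $4\ln n$ and at most $15\lambda$. ∎

For regular graphs, we can allow any density bounded away from one.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Every $d$-regular graph with $1\le d\le(1-\varepsilon)n$ satisfies $\mathsf{PoF}(G)=\Omega_\varepsilon(d/\lambda)$.*

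*Proof.* Put $t=\lceil16\lambda/\varepsilon\rceil$, and note that $\lambda\ge1$. If $t>d$ or $n<8/\varepsilon$, then $d/\lambda\le16/\varepsilon$ and the statement is trivial.

Otherwise, apply Proposition 2 with $\theta=\sqrt{d/n}$ and $b=\lceil\varepsilon n/8\rceil$. We have
$$b\le\varepsilon n/4,\qquad s=2\lambda n/t\le\varepsilon n/8,\qquad\Delta/\theta=n\sqrt{d/n}\le(1-\varepsilon/2)n.$$
The expression in parentheses is at least $b\varepsilon n/8\ge\varepsilon^2n^2/64$. Therefore $\mathsf{PoF}(G)\ge\varepsilon^2d/(64t)$. ∎

### 3.2 Symmetric case

With symmetric preferences, an added friendship raises the degree of both agents. We must therefore place all added friendships inside an independent set of $F$. The next proposition provides a suitable set.

**Proposition 3.** *For every integer $k\ge1$ there is a constant $C$ with the following property. Suppose that $G$ has no isolated vertex and $\delta\ge C\ln(2\Delta)$. Then every spanning subgraph $F$ of $G$ with maximum degree at most $k$ has a proper $(k+1)$-coloring in which each vertex has at least $k$ $G$-neighbors of each color.*

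*Proof.* Color the vertices independently and uniformly. Call a vertex *clean* if none of its $F$-neighbors has its color. A vertex is clean and has a given color with probability at least $1/(e(k+1))$.

For each vertex $v$, greedily choose at least $\delta/(k^2+1)$ of its $G$-neighbors with pairwise disjoint closed $F$-neighborhoods. Let $E_v$ be the event that, for some color, fewer than $k$ of the chosen vertices are clean and have that color. For a given color, this count is a sum of independent indicators. Its mean is at least $c\delta$, where $c=1/(e(k+1)(k^2+1))$. For large $C$ we have $c\delta\ge2k$, and so
$$\Pr[E_v]\le2(k+1)e^{-c\delta/12}.$$

The event $E_v$ depends only on colors within distance two of $v$ in $G$. There are at most $5\Delta^4$ vertices within distance four of $v$. For large $C$, the local lemma gives a coloring that avoids all the events $E_v$. Keep the colors of the clean vertices, and recolor the other vertices greedily to obtain a proper coloring of $F$. ∎

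**Theorem 3.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $G$ have no isolated vertex and satisfy $d\le n^{1-\varepsilon}$. If $\delta\ge C_\varepsilon\ln(2\Delta)$, or if $G$ is regular, then $\mathsf{PoF}_{\rm sym}(G)=\Theta_\varepsilon(d)$.*

*Proof.* Put $k=\lceil8/\varepsilon\rceil$ and $\theta=n^{-\varepsilon/2}$, and let $C_\varepsilon$ be the constant of Proposition 3. A regular graph that violates $\delta\ge C_\varepsilon\ln(2\Delta)$ has degree bounded in terms of $\varepsilon$, and then the statement is trivial. We may therefore assume this inequality. We may also assume that $n$ is large.

Start with $F=\emptyset$. Call an agent *unsaturated* if its degree in $F$ is less than $k$, and add rare pairs of unsaturated agents for as long as possible. At most $2n/\varepsilon$ pairs are added, so at least $n/2$ agents remain unsaturated.

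Fix $\pi_0\in\Pi(F)$ and use it to identify agents with seats. Color $F$ as in Proposition 3. Some color class $Z$ contains a set $B$ of at least $n/(2k+2)$ unsaturated agents. No pair inside $B$ is rare. Hence the set $D$ of impossible pairs inside $B$ satisfies
$$|D|\ge\binom{|B|}2-\frac m\theta\ge\binom{|B|}2-n^{2-\varepsilon/2}=\Omega_\varepsilon(n^2).$$

Extend $F$ to a subgraph $F^+$ of $G$ in two steps.

- Join each $x\notin Z$ to $k-\deg_F(x)$ further $G$-neighbors in $Z$.
- Join each $z\in Z$ to $k$ of its $G$-neighbors in $Z$.

The coloring makes both steps possible, and $F^+$ has at most $kn$ edges. We take $F^+\cup D$ as the preference graph.

The arrangement $\pi_0$ gives everyone utility at least $k$. The agents outside $Z$ have exactly $k$ friends, and there are such agents because every color is used. Thus $\tau=k$, and a maximin arrangement realizes every edge with an endpoint outside $Z$. Since $Z$ is independent in $F$, these edges include all of $F$. Consequently no maximin arrangement realizes a pair of $D$, and $W\le2kn$. By (1), $\mathrm{OPT}=\Omega_\varepsilon(dn)$. ∎

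If we may also choose the seat graph, the constant factor can be brought to one.

**Proposition 4.** *For every real $a>1$, there is a sequence of instances with symmetric binary preferences in which both the average degree and the price tend to $a$.*

*Proof.* Let $r\ge s\ge3$. The seat graph consists of a clique $K_s$ and $r$ disjoint edges, so $n=s+2r$ and $dn=s(s-1)+2r$. The preference graph is the disjoint union of

- a star on $s$ agents,
- a clique on $s$ agents, each of which has a private pendant neighbor, and
- $r-s$ disjoint edges.

Seating the star on $K_s$ and matching the remaining agents shows that $\tau=1$. In any maximin arrangement, the center of the star is adjacent to all its $s-1\ge2$ leaves. Hence the star fills $K_s$, and $W\le2(s-1)+2r\le n+s$.

If we instead seat the clique of agents on $K_s$ and realize the $r-s$ disjoint edges, the welfare is at least $dn-2s$. So the price lies between $(dn-2s)/(n+s)$ and $d$. Take $r=\lceil s^2/(2(a-1))\rceil$ and let $s\to\infty$. Then $d\to a$ and $s/n\to0$. ∎

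## 4 Seat Graphs with a Smaller Price

In this section, we show that the degree threshold in Corollary 1 and the factor $\lambda$ in Theorem 2 are needed.

Both proofs start from a maximin arrangement and select $\tau$ realized arcs leaving each agent. We call the resulting digraph a *certificate*. Every arrangement that realizes a certificate is maximin. Our task is to find such an arrangement with large welfare.

### 4.1 Small minimum degree

Throughout this subsection, $t\ge1$ is fixed and the implicit constants may depend on it. We first construct a sparse graph that can host any certificate while placing chosen agents on a fixed small set of seats.

**Proposition 5.** *There is a constant $R_0$ such that, for every sufficiently large power of two $N$, there is a graph $H$ with the following properties.*

1. *It has $n=MN^t$ vertices, where $M=\Theta(\ln N)$. It has $O(n^{2-1/t}\ln^2n)$ edges and no isolated vertex.*
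2. *For each power of two $R$ with $R_0<R\le N$, there is a set $K_R$ of $\Theta(n/R)$ seats with the following property. Let $F$ be any digraph on $n$ agents with out-degrees at most $t$, and let $S$ be any set of $n/R$ agents. Then some arrangement in $H$ realizes $F$ and maps $S$ into $K_R$.*

*Proof.* Put $c=2^{t+4}t$ and $M=\lceil200t^3\ln N\rceil$. Let $R_0$ be the least power of two that is at least $4c$. The letter $L$ will always denote a power of two.

**The graph.** Call the elements of $\mathbb Z_N^t$ *cells*, and put $M$ seats in each cell. An *$L$-box* is a product of $t$ intervals of the form $\{jL,\dots,jL+L-1\}$. Distances in $\mathbb Z_N$ are cyclic.

For each $L$ with $R_0<L\le N$ and each $L$-box, give *radius* $L$ to exactly $cML^{t-1}$ seats of the box. Spread these seats as evenly as possible over its $L^t$ cells. Over all values of $L$, one cell has to supply at most
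$$cM/R_0+\log_2N\le M/2$$
seats, so the choices can be made disjoint. All remaining seats get radius $R_0$.

For $L>R_0$, exactly $cn/L$ seats have radius $L$. Let $K_R$ be the set of seats of radius at least $R$. Then $cn/R\le|K_R|\le2cn/R$.

Take a 100-regular graph $\Gamma$ on the cells that satisfies (2). The *addresses* of a seat are its own cell and the $\Gamma$-neighbors of that cell. Join two seats of radii $L,L'$ if they have addresses that, in at least one coordinate, are at distance at most $3\max\{L,L'\}$. In particular, seats in the same cell are adjacent.

A seat of radius $L$ has $O(Ln/N)$ neighbors of radius at most $L$. The radii sum to $O(n\ln N)$. Hence $H$ has $O(n^2\ln N/N)=O(n^{2-1/t}\ln^2n)$ edges.

**Levels of agents.** Now let $R$, $F$, and $S$ be given. Give weight $R$ to each agent in $S$ and weight 1 to every other agent. The total weight is at most $2n$. Split the arcs of $F$ into spanning subgraphs $F_1,\dots,F_t$ with out-degrees at most one, and ignore directions. Each component of $F_i$ contains at most one cycle.

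A connected weighted graph with at most one cycle has a *separator* of one or two vertices whose deletion leaves components of at most half the total weight. Indeed, take a weighted centroid of a spanning tree, together with an endpoint of the omitted edge if there is one.

Apply this recursively in $F_i$. Its components are *pieces*, and deleting the separator of a piece leaves components that are again pieces. Let $r_i(x)$ be the weight of the piece whose separator contains $x$.

For any $a>0$, the pieces with weight in $(a/2,a]$ are pairwise disjoint. Thus at most $8n/a$ agents have $r_i(x)\in(a/2,a]$. Summing over $a,2a,4a,\dots$, at most $16n/a$ agents have $r_i(x)>a/2$.

Define the *level* $\ell(x)$ as the least power of two that is at least $R_0$ and at least $\min\{N,\max_ir_i(x)\}$. For $L>R_0$, at most $16tn/L$ agents have level at least $L$. In particular, at least $3n/4$ agents have level $R_0$. Every agent in $S$ has level at least $R$.

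**Coordinates of agents.** The *blocks* of $F_i$ are its maximal pieces of weight at most $N$, together with the singletons $\{x\}$ for which $r_i(x)>N$. They partition the agents.

Lay out each block on the integers. Each agent gets an interval whose length is its weight, and the intervals are ordered so that each piece in the block occupies consecutive integers. Shift every block by an independent uniform element of $\mathbb Z_N$. Let $\varphi_i(x)\in\mathbb Z_N$ be the shifted first position of $x$, and put $\varphi=(\varphi_1,\dots,\varphi_t)$.

Each $\varphi_i(x)$ is uniform, and $\varphi_i$ is injective on every block of $F_i$. Moreover, every edge $xy$ of $F_i$ satisfies
$$\operatorname{dist}(\varphi_i(x),\varphi_i(y))\le\max\{\ell(x),\ell(y)\}.\tag{3}$$
To see this, consider the first piece whose separator contains $x$ or $y$. It contains both agents. If its weight is at most $N$, it lies in one block, and its weight bounds the distance. Otherwise one of the two agents has level $N$.

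**Claim 1.** *The shifts can be chosen so that the following hold.*

(a) *For each cell, $\varphi$ maps between $M/2$ and $2M$ agents of level $R_0$ to it.*

(b) *For $R_0<L\le N$ and each $L$-box, $\varphi$ maps at most $cML^{t-1}$ agents of level $L$ into it.*

*Proof of Claim 1.* We expose $\varphi_1,\dots,\varphi_t$ in this order.

For (a), fix a cell. Let $Z_i$ count the agents of level $R_0$ that agree with it in the first $i$ coordinates, so $3n/4\le Z_0\le n$. Given the earlier coordinates, $Z_i$ is a sum of independent contributions from the blocks of $F_i$. Each contribution is at most one, and the mean is $Z_{i-1}/N$.

Say that step $i$ fails if $Z_i$ differs from this mean by more than a $1/(4t)$ fraction of it. If no earlier step has failed, the mean is at least $9M/16$, and step $i$ fails with probability at most $2e^{-M/(96t^2)}$. If no step fails, then $9M/16\le Z_t\le e^{1/4}M$.

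For (b), the case $L=N$ follows from the bound $16tn/N$ on the number of agents of level $N$. Let $L<N$ and fix an $L$-box $I_1\times\dots\times I_t$. Now let $Z_i$ count the agents $x$ of level $L$ with $\varphi_j(x)\in I_j$ for all $j\le i$. Put
$$z_i=2^i\,\frac{16tn}{L}\left(\frac LN\right)^i.$$
Then $Z_0\le z_0$, $z_t=cML^{t-1}$, and $z_i\ge ML^{t-1}$ for every $i$.

Each block contributes at most $6L^{t-1}$ to $Z_i$. For $t\ge2$, this follows from injectivity. For $t=1$, the agents of level $L$ lie in separators of pieces with weight in $(L/2,L]$. Within one block, these pieces occupy disjoint cyclic intervals, and at most three of them meet $I_1$.

If $Z_{i-1}\le z_{i-1}$, then the conditional mean of $Z_i$ is at most $z_i/2$. Hence $Z_i>z_i$ has probability at most $e^{-M/36}$.

There are at most $2N^t$ cells and boxes in total, with $t$ steps for each. By the choice of $M$, the union bound proves the claim for large $N$. ◇

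**Seating the agents.** Place each agent $x$ of level $L>R_0$ on a seat of radius $L$ in the $L$-box containing $\varphi(x)$. This is possible by Claim 1(b), and it maps $S$ into $K_R$. Every cell now has between $M/2$ and $M$ free seats.

We match the agents of level $R_0$ to the free seats so that each $x$ goes to a cell that is $\Gamma$-adjacent to $\varphi(x)$. The two sides have the same size.

Suppose that no such matching exists. By Hall's theorem, there is a set $X$ of cells whose agents outnumber the free seats in the $\Gamma$-neighborhood of $X$. Let $Y$ be the complement of that neighborhood. Then the free seats in $Y$ also outnumber the agents outside $X$. With $Q=N^t$, Claim 1(a) gives
$$2M|X|>\frac M2(Q-|Y|),\qquad M|Y|>\frac M2(Q-|X|).$$
Thus $8|X||Y|>(Q-|X|)(Q-|Y|)$, contrary to (2).

Each agent $x$ now has a seat of radius at least $\ell(x)$. That seat has an address within distance $\ell(x)$ of $\varphi(x)$ in every coordinate. By (3) and the triangle inequality, every arc of $F$ is realized. ∎

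**Theorem 4.** *Fix an integer $t\ge1$. There is a constant $C$ such that the following holds for infinitely many $n$. Whenever*
$$Cn^{1-1/t}\ln^2n\le d_0\le n/C,$$
*there is an $n$-vertex graph $G$ with minimum degree $t$, average degree $d=\Theta(d_0)$, and*
$$\mathsf{PoF}(G)=O\big(\min\{n^{1-1/t}\ln^2n,\ n/d\}\big).$$

*Proof.* Take the graph $H$ of Proposition 5. Denote its order by $n'$, and put $n=n'+t+1$. Let $R$ be the power of two with $R\le\sqrt{n/d_0}<2R$. For large $C$ and $N$, we have $R_0<R\le N$.

To obtain $G$, turn $K_R$ into a clique. Add $t$ *hubs* adjacent to all vertices of $H$, and one vertex $z$ adjacent exactly to the hubs. Then $\delta=t$. The clique has $\Theta(n^2/R^2)=\Theta(nd_0)$ edges. The other edges number $O(n^{2-1/t}\ln^2n)=O(nd_0)$, so $d=\Theta(d_0)$.

Consider any binary preferences with $\tau\ge1$. Fix a maximin arrangement and a certificate $F$ for it. The out-degrees of $F$ equal $\tau\le t$. Let $\mathbf P'$ be the set of agents seated in $H$.

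Choose any $S\subseteq\mathbf P'$ of size $n'/R$. Keep the agents on the hubs and on $z$ in place, and reseat $\mathbf P'$ by applying Proposition 5 to $F[\mathbf P']$. The new arrangement still realizes $F$, because the hubs are adjacent to all of $H$ and $z$ has no neighbor in $H$. It is therefore maximin, and it realizes every preference arc inside $S$.

So $W\ge n$, and every subset of $\mathbf P'$ of size at most $n'/R$ spans at most $W$ preference arcs. Note that $n'/R\ge2$. By averaging over subsets of size $n'/R$, each $T\subseteq\mathbf P'$ spans at most
$$W\cdot\max\{1,\ 2(|T|R/n')^2\}\tag{4}$$
arcs. At most $2(t+1)n=O(W)$ arcs have an endpoint outside $\mathbf P'$.

Taking $T=\mathbf P'$ in (4), the whole preference digraph has $O(R^2W)$ arcs. This gives the bound $O(n/d)$ on the price.

For the other bound, consider an arrangement of maximum welfare. The agents on $K_R$ span $O(W)$ arcs, by (4) and $|K_R|=O(n'/R)$. The edges outside the clique contribute $O(n^{2-1/t}\ln^2n)$ to the welfare. Since $W\ge n$, the price is $O(n^{1-1/t}\ln^2n)$. ∎

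Taking $d_0=n^{1-1/t+\eta}$ with $0<\eta<1/t$ gives graphs of price $O(dn^{-\eta}\ln^2n)$. Hence the exponent in Corollary 1(1) cannot be increased for any fixed $\delta$. The case $t=1$ shows how sensitive the price is to a single seat.

**Corollary 2.** *For infinitely many $n$, there are an $n$-vertex graph $G$ without isolated vertices and a non-edge $e$ such that*
$$\mathsf{PoF}(G)=O(\ln^2n),\qquad\mathsf{PoF}(G+e)=\Omega(\sqrt n/\ln^6n).$$

*Proof.* Use the construction of Theorem 4 with $t=1$ and $d_0=\sqrt n/\ln^4n$. The only vertex of degree one is $z$. Adding any edge at $z$ raises the minimum degree to two, and Corollary 1(2) applies. ∎

### 4.2 Dense regular graphs

Let $q$ be a power of two, let $k\ge2$ be even, and let $\omega$ be a nondegenerate alternating bilinear form on $\mathbb F_q^k$. The graph $G_{q,k}$ has the nonzero vectors as vertices, and $x,y$ are adjacent if $\omega(x,y)=1$. The relation is symmetric because the characteristic is two. The graph is regular, with $n=q^k-1$, $d=q^{k-1}\le2n/3$, and $\lambda=\Theta(k)$.

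**Theorem 5.** *We have $\mathsf{PoF}(G_{q,k})=\Theta(d/k)$, with absolute constants.*

*Proof.* The lower bound is Theorem 2. For the upper bound we may assume that $k$ exceeds a large absolute constant, since the price is at most $d$.

Consider any binary preferences with $\tau\ge1$. Fix a maximin arrangement, identify the agents with their seats, and take a certificate $F$. Let $T_x$ be the set of agents joined to $x$ by an arc of $F$ in either direction. Since $\sum_x|T_x|\le2\tau n$, at most $8\tau n/k$ agents have $|T_x|>k/4$.

Let $X_0$ be the set of agents that have $|T_x|\le k/4$ and at least $d/k$ friends. If $|X_0|\le n/k$, then
$$\mathrm{OPT}\le d\left(\frac{8\tau n}k+\frac nk\right)+n\cdot\frac dk\le\frac{10d}k\,W,$$
and we are done. So assume that $|X_0|>n/k$. We will show that $W\ge kn$, which suffices because $\mathrm{OPT}\le dn$.

Select each agent independently with probability $1/2$. With probability at least $1/4$, a given $x\in X_0$ is selected while at least half of its friends are not. Fix an outcome in which at least $n/(4k)$ agents of $X_0$ have this property. Among them, greedily choose a set $X$ that is independent in $F$. Then
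$$|X|\ge\frac{n}{4k(k/4+1)}\ge\frac n{2k^2},$$
and each $x\in X$ has a set $S_x$ of at least $d/(2k)$ friends outside $X$.

Call $y\in\mathbb F_q^k$ *good for $x$* if $\omega(u,y)=1$ for at least $|S_x|/(2q)$ agents $u\in S_x$.

**Claim 2.** *Each $x\in X$ lies in an affine subspace $A_x$ of codimension at most $k/3$ with the following property. Every $y\in A_x\setminus\{x\}$ is good for $x$ and satisfies $\omega(u,y)=1$ for all $u\in T_x$.*

*Proof of Claim 2.* For uniform $y$, each event $\omega(u,y)=1$ with $u\ne0$ has probability $1/q$. Two such events are independent if the vectors are linearly independent. They are disjoint if the vectors are distinct and parallel. Hence the number of these events that occur for $u\in S_x$ has mean $|S_x|/q$ and variance at most $|S_x|/q$. By Chebyshev's inequality, at most
$$q^k\cdot\frac{4q}{|S_x|}\le8kq^2$$
points are not good for $x$.

Put $j=\lfloor\log_q(8kq^2)\rfloor+1\le\log_2k+6$, and choose $j$ independent uniformly random linear functionals. A point other than $x$ agrees with $x$ on all of them with probability $q^{-j}$. So, for some choice, all such agreeing points are good for $x$.

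Define $A_x$ by these $j$ agreements and by the equations $\omega(u,y)=1$ for $u\in T_x$. It contains $x$, and its codimension is at most $k/4+j\le k/3$. ◇

Form an auxiliary digraph on $X$, with an arc $x\to y$ whenever $y\in A_x\setminus\{x\}$.

**Claim 3.** *Every set $Y\subseteq X$ that induces an acyclic subdigraph has size at most $e^{-k/18}q^k$.*

*Proof of Claim 3.* Evaluate the indicator functions of the subspaces $A_x$, $x\in Y$, at the points of $Y$. In a topological order, the resulting matrix is triangular with unit diagonal. Hence these functions are linearly independent over $\mathbb F_q$.

Each indicator is a product of at most $k/3$ factors $1-h^{q-1}$, where $h$ is affine. It therefore lies in the span of the monomials with exponents in $\{0,\dots,q-1\}$ and total degree at most $(q-1)k/3$. Apply Hoeffding's inequality to independent uniform exponents divided by $q-1$. It shows that there are at most $e^{-2(k/6)^2/k}q^k=e^{-k/18}q^k$ such monomials. ◇

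Take a maximal family of vertex-disjoint directed cycles in the auxiliary digraph. By Claim 3, for large $k$ it covers at least
$$\frac n{2k^2}-e^{-k/18}q^k\ge\frac n{4k^2}$$
agents. Move each covered agent to the seat of its successor on its cycle.

For $x\in X$, the agents in $T_x\cup S_x$ lie outside $X$ and do not move. By Claim 2, the new arrangement realizes $F$, so it is maximin. Each moved agent has utility at least $|S_x|/(2q)\ge q^{k-2}/(4k)$. Therefore
$$W\ge\frac{nq^{k-2}}{16k^3}\ge kn$$
for large $k$, as required. ∎

Together with Theorem 2, this determines the least price of a $d$-regular graph on $n$ vertices, up to a constant factor, whenever $n=q^k-1$ and $d=q^{k-1}$ as above.

## 5 Conclusion

We studied the price of fairness under binary preferences as a parameter of the seat graph. For fixed $\varepsilon>0$, our findings are as follows.

1. The price has the order of the average degree on every graph with $\delta\ge2$ and $d\le n^{1-1/\delta-\varepsilon}$. The exponent $1-1/\delta$ is optimal for each fixed $\delta$.
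2. Regular graphs with $1\le d\le(1-\varepsilon)n$ have price $\Omega(d/\lambda)$, and the graphs $G_{q,k}$ attain this bound.
3. Symmetric preferences force price $\Theta(d)$ on regular graphs with $1\le d\le n^{1-\varepsilon}$. When the graph may be chosen, they approach the upper bound $d$ itself.

Several questions remain. Theorem 4 gives only an upper bound on the least price above the threshold $n^{1-1/\delta}$. For $\delta=1$, we do not know whether a graph of unbounded average degree $d\le\sqrt n$ can have bounded price. It is also open whether a large constant can replace $C_\varepsilon\ln(2\Delta)$ in Theorem 3.

Finally, our lower bounds are existence proofs, since identifying rare pairs involves counting subgraph embeddings. It would be interesting to construct equally expensive preferences for a given seat graph in polynomial time.
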